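# An exchange argument for critical node/edge detection on trees with square 0/1 connection costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Summa and Faruk showed that the following problem is solvable in polynomial time: given a tree with nonnegative node and edge weights and a set of distinguished nodes, delete nodes and edges within a single weight limit so that as few pairs of distinguished nodes as possible remain connected. We give a short proof of this result in which one exchange argument replaces their subdivision of the tree and all of their recursive formulas. Two small modifications yield their other polynomiality results. These concern arbitrary 0/1 connection costs on trees with a bounded number of leaves and, in either setting, separate limits for nodes and edges when the weights are all equal to 1.

**Keywords** Critical node detection · Critical edge detection · Trees · Exchange argument

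**Mathematics Subject Classification** 90C27 · 90C35 · 90C39

## 1 Introduction

In a critical node or edge detection problem, a limited budget is spent on deleting parts of a graph so as to fragment it as much as possible. A common objective, formalized by Arulselvan et al. (2009), is the number, or more generally the total cost, of the pairs of nodes that remain connected. Other objectives and applications are surveyed by Lalou et al. (2018).

On trees, Di Summa et al. (2011) proved that node deletion is NP-hard for 0/1 connection costs, but polynomially solvable for unit connection costs and arbitrary nonnegative weights. Dynamic programs for node deletion were later given for graphs of bounded treewidth (Addis et al. 2013) and bounded clique-width (Knop et al. 2025). Di Summa and Faruk (2022) extended the result on trees to the simultaneous deletion of nodes and edges, and to costs that count only the pairs inside a prescribed set of nodes. In all of these algorithms, one derives recursive formulas for tables of optimal values and justifies them case by case. The purpose of this note is to show that the results of Di Summa and Faruk on polynomial solvability need no such formulas.

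### 1.1 The problems considered

Throughout, $G=(V,E)$ is a tree with $n$ nodes. Each $x\in V\cup E$ has a rational weight $w_x\ge 0$, and each unordered pair of distinct nodes $u,v$ has a connection cost $c_{uv}\ge0$. We identify a subgraph with the set of its nodes and edges.

For a subgraph $H$ and a set $S\subseteq V\cup E$, let $H-S$ be what remains of $H$ after deleting the elements of $S$ and the edges incident with nodes of $S$. We write $c(H-S)$ for the sum of $c_{uv}$ over the pairs connected in $H-S$, and $w(S)$ for $\sum_{x\in S}w_x$. The names below are those of Di Summa and Faruk (2022).

**Problem 1** (CNEDP-1) Given $W\ge0$, minimize $c(G-S)$ over all $S\subseteq V\cup E$ with $w(S)\le W$.

**Problem 2** (CNEDP-2) Given $W_V,W_E\ge 0$, minimize $c(G-S)$ over all $S\subseteq V\cup E$ with $w(S\cap V)\le W_V$ and $w(S\cap E)\le W_E$.

Problem 1 is called CNDP when only nodes may be deleted, and CEDP when only edges may be deleted. Both are instances of CNEDP-1, obtained by giving weight $W+1$ to the elements that must stay.

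The connection costs are *square 0/1* if there is a set $I\subseteq V$ such that $c_{uv}=1$ when $u,v\in I$, and $c_{uv}=0$ otherwise. Unit costs correspond to $I=V$.

### 1.2 Results and method

The main result of Di Summa and Faruk (2022, Proposition 1) is that CNDP, CEDP and CNEDP-1 are polynomially solvable on trees with square 0/1 connection costs and arbitrary nonnegative weights. We prove it as Proposition 1 below.

The original proof first subdivides the edges to reduce the problem to CNDP. It then computes two families of tables by four formulas comprising thirteen cases, and recovers a solution by backtracking. We store deletion sets instead of optimal values. When two subtrees are joined, we form all unions of their stored sets and discard the redundant ones. The only property of the objective function that we need is a criterion for two sets to be interchangeable (Lemma 1). We never have to determine how the data of a union depend on the data of its parts, which is where the case distinctions arise.

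The same algorithm handles CNEDP-2 with square 0/1 costs, provided that the edges or the nodes all have weight 1 (Proposition 2). It also handles arbitrary 0/1 costs on trees with a bounded number of leaves, with the same proviso for CNEDP-2 (Proposition 3). These statements contain Propositions 3–5 of Di Summa and Faruk (2022), which were obtained there from further systems of recurrences. We do not revisit the hardness results of that paper.

The ingredients have earlier sources. Our signature is essentially the state $(k,m,t)$ of Di Summa and Faruk (2022), who build on Di Summa et al. (2011), and their recurrences also count the connections between two subtrees by a product. Pruning lists of partial solutions is the knapsack method of Nemhauser and Ullmann (1969). Keeping one best solution per equivalence class along a graph decomposition is the approach of Bern et al. (1987). Combining lists exhaustively and then reducing them is also familiar from work on representative families (Fomin et al. 2016). Our contribution is the short proof that these ideas give for the present problems. No result from the cited papers is used in it.

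## 2 Square 0/1 connection costs

In this section the costs are square 0/1, defined by a set $I\subseteq V$.

### 2.1 An exchange lemma

A subtree $H$ is *attached at* a node $a$ if $G=H\cup K$ for a subtree $K$ with $H\cap K=\{a\}$. For $S\subseteq V\cup E$, let $N_H(S)$ be the set of nodes other than $a$ that are connected to $a$ in $H-S$. This set is empty if $a\in S$. Define $N_K(S)$ in the same way.

A path between two distinct nodes of $G$ lies in $H$, or lies in $K$, or runs from $H\setminus\{a\}$ through $a$ to $K\setminus\{a\}$. Hence, for any connection costs,

$$c(G-S)=c(H-S)+c(K-S)+\sum_{u\in N_H(S)}\ \sum_{v\in N_K(S)}c_{uv}. \tag{1}$$

The *signature* of $S$ with respect to $(H,a)$ is the triple

$$\bigl(\,c(H-S),\ \ S\cap\{a\},\ \ |N_H(S)\cap I|\,\bigr). \tag{2}$$

It depends only on $S\cap H$, it takes $O(n^3)$ values, and it can be read off from the connected components of $H-S$.

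**Lemma 1** *Let $H$ be attached at $a$. If $S,S'\subseteq V\cup E$ agree outside $H$ and have the same signature with respect to $(H,a)$, then $c(G-S)=c(G-S')$.*

*Proof* The two sets agree outside $H$ and on $a$, so they agree on $K$. Thus $c(K-S)=c(K-S')$ and $N_K(S)=N_K(S')$. The double sum in (1) equals $|N_H(S)\cap I|\cdot|N_K(S)\cap I|$. As the signatures coincide, each of the three terms in (1) is the same for $S$ and $S'$. □

### 2.2 Solving CNDP, CEDP, and CNEDP-1

The algorithm shrinks a tree $T$, initially equal to $G$, by absorbing one leaf at a time into its neighbor. Each node $v$ of $T$ carries the subtree $H_v$ consisting of $v$ and everything absorbed into it, together with a list $\mathcal L_v$ of subsets of $H_v$.

1. Set $T:=G$. For every $v\in V$, set $H_v:=\{v\}$ and $\mathcal L_v:=\{\emptyset,\{v\}\}$.
2. While $T$ has more than one node, choose a leaf $b$ of $T$, let $e=ab$ be its edge in $T$, and do the following.
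   - *Merge.* Delete $b$ and $e$ from $T$, and set
     $$H_a:=H_a\cup H_b\cup\{e\},\qquad \mathcal L_a:=\{A\cup B\cup C:\ A\in\mathcal L_a,\ B\in\mathcal L_b,\ C\subseteq\{e\}\}.$$
   - *Prune.* Compute the signature of each set in $\mathcal L_a$ with respect to $(H_a,a)$. For each signature that occurs, keep just one set of minimum weight.
3. Let $r$ be the remaining node of $T$. Among the feasible sets $S\in\mathcal L_r$, return one that minimizes $c(G-S)$.

At every stage, $G$ consists of $T$ and the pairwise disjoint subtrees $H_v$ hanging from the nodes $v$ of $T$. In particular, $H_a$ is attached at $a$, as pruning requires, and $H_r=G$ at the end.

To prove correctness, we show that the following property is maintained:

$$\text{some optimal solution } S \text{ satisfies } S\cap H_v\in\mathcal L_v \text{ for every node } v \text{ of } T. \tag{3}$$

An optimal solution exists because $\emptyset$ is feasible, and every optimal solution satisfies (3) after Step 1. Merging preserves (3) with the same $S$, since all unions are formed.

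For pruning, let $A$ be the set that is kept for the signature of $S\cap H_a$, and put
$$S':=(S\setminus H_a)\cup A.$$
Since $w(A)\le w(S\cap H_a)$, the set $S'$ is feasible. By Lemma 1 it has the same cost as $S$, so it is optimal. It meets $H_a$ in $A$ and agrees with $S$ on every other $H_v$. Hence (3) holds with $S'$ in place of $S$.

**Proposition 1** *On trees with square 0/1 connection costs and arbitrary nonnegative weights,* CNDP, CEDP, *and* CNEDP-1 *admit a polynomial-time algorithm.*

*Proof* It suffices to treat CNEDP-1. By (3), the final list contains an optimal solution, so Step 3 returns one. Initial and pruned lists have $O(n^3)$ members, so each of the $n-1$ merges creates $O(n^6)$ sets. The weight and the signature of each set are found with $O(n)$ operations by a graph search. Every weight computed is a sum of at most $2n-1$ input weights, and thus has polynomial size. □

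### 2.3 Solving CNEDP-2

The weight limit entered the proof only when we checked that $S'$ is feasible. For two limits, this step requires one more entry in the signature.

**Proposition 2** *On trees with square 0/1 connection costs,* CNEDP-2 *admits a polynomial-time algorithm if all edge weights are 1 or all node weights are 1.*

*Proof* Suppose that all edge weights are 1, and append $|S\cap H\cap E|$ to the signature (2). The sets $S$ and $S'$ in the pruning argument now have the same edge weight. As $w(S')\le w(S)$, the node weight of $S'$ is at most that of $S$. So $S'$ respects both limits, and (3) is maintained. The number of signatures grows by a factor of at most $n+1$. If all node weights are 1, interchange the roles of $V$ and $E$. □

## 3 Trees with a bounded number of leaves

For arbitrary 0/1 costs, the double sum in (1) need not factor. We therefore record which nodes are connected to $a$, rather than how many. This is affordable when the tree has few leaves, for the same reason that there are few boundary sets in Di Summa and Faruk (2022, Sect. 3).

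**Proposition 3** *Fix an integer $\ell$. On trees with at most $\ell$ leaves and 0/1 connection costs,* CNDP, CEDP, *and* CNEDP-1 *admit a polynomial-time algorithm for arbitrary nonnegative weights. So does* CNEDP-2 *if all edge weights are 1 or all node weights are 1.*

*Proof* Replace the third entry of (2) with the set $N_H(S)$. Two sets that agree outside $H$ and have the same signature again agree on $K$, and so give the same three terms in (1). Thus Lemma 1 and property (3) remain valid.

It remains to count signatures. We may assume $n\ge2$. Then $G$ is the union of at most $\ell$ paths from $a$ to the leaves, and $N_H(S)\cup\{a\}$ meets the node sequence of each of them in a nonempty initial segment. So there are at most $n^\ell$ possibilities for $N_H(S)$, and $O(n^{\ell+2})$ signatures, each computable in polynomial time.

For CNEDP-2, also append the entry used in the proof of Proposition 2. □

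## 4 Concluding remarks

Computing signatures directly from the stored sets avoids boundary cases that recurrences must treat explicitly. For instance, the first line of formula (4) in Di Summa and Faruk (2022) needs the additional condition $a\notin I$, with value $\infty$ otherwise. Take a three-node path with $I=V$, node weights $2,2,1$ in order from the root, and $W=1$. The formulas as printed give the value 0 for CNDP, whereas the optimum is 1. The omission is easily repaired and does not affect their statement.

We have aimed at a short proof and claim no improvement in running time. In particular, the exponent in Proposition 3 depends on $\ell$, so our argument does not answer their question of whether these problems are fixed-parameter tractable in the number of leaves.

## References

Addis B, Di Summa M, Grosso A (2013) Identifying critical nodes in undirected graphs: complexity results and polynomial algorithms for the case of bounded treewidth. Discrete Appl Math 161(16):2349–2360

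Arulselvan A, Commander C, Elefteriadou L, Pardalos P (2009) Detecting critical nodes in sparse graphs. Comput Oper Res 36(7):2193–2200

Bern MW, Lawler EL, Wong AL (1987) Linear-time computation of optimal subgraphs of decomposable graphs. J Algorithms 8(2):216–235

Di Summa M, Faruk SMO (2022) Critical node/edge detection problems on trees. 4OR 21:439–455 (2023; published online 2022). https://doi.org/10.1007/s10288-022-00518-0

Di Summa M, Grosso A, Locatelli M (2011) Complexity of the critical node problem over trees. Comput Oper Res 38(12):1766–1774

Fomin FV, Lokshtanov D, Panolan F, Saurabh S (2016) Efficient computation of representative families with applications in parameterized and exact algorithms. J ACM 63(4), Article 29

Knop D, Melissinos N, Vasilakis M (2025) Parameterized critical node cut revisited. arXiv:2506.23363

Lalou M, Tahraoui M, Kheddouci H (2018) The critical node detection problem in networks: a survey. Comput Sci Rev 28:92–117

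Nemhauser GL, Ullmann Z (1969) Discrete dynamic programming and capital allocation. Manage Sci 15(9):494–505
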